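# Optimal Sketches for Subadditive Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\alpha$-sketch of a set function $f$ on $n$ items is a function $g$, described by $\mathrm{poly}(n)$ bits, such that $f(S)/\alpha\le g(S)\le f(S)$ for all $S$. Badanidiyuru, Dobzinski, Fu, Kleinberg, Nisan and Roughgarden proved that polynomially many demand queries yield a $\sqrt n\cdot\mathrm{polylog}(n)$-sketch of any monotone subadditive function, and that the ratio cannot be $o(\sqrt n)$.

We close this gap. A deterministic polynomial-time algorithm with demand queries finds a $(2+\epsilon)\sqrt n$-sketch that is the square root of an additive function. A second algorithm finds an $\epsilon\sqrt n$-sketch in polynomial time, for every fixed $\epsilon>0$. The attainable ratios are therefore exactly those in $\Omega(\sqrt n)$. We also study the cost of smaller ratios:

1. For $2\le\alpha\le\sqrt n$, ratio $\alpha$ can be reached with $\exp(O(n\log\alpha/\alpha^2))$ queries and bits. The exponent is optimal up to the factor $\log\alpha$.
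2. For functions with polynomially bounded integer values, the number of bits needed for ratio $\alpha$ equals, up to a $\mathrm{poly}(n)$ factor, the largest size of an $\lfloor\alpha\rfloor$-cover-free family on $n$ points. The factor $\log\alpha$ above is thus the classical gap in the theory of superimposed codes.

Finally, subadditive functions can be PMAC-learned in polynomial time within a factor $O(\sqrt n)$, improving on $O(\sqrt n\log n)$.

## 1 Introduction

Let $N$ be a set of $n\ge2$ items. A function $f:2^N\to\mathbb R_+$ is *subadditive* if $f(S\cup T)\le f(S)+f(T)$ for all $S,T$. Throughout, subadditive functions are also assumed to be monotone, with $f(\emptyset)=0$. They model buyers who see no complementarities among goods. They include the *XOS* functions, which are maxima of non-negative additive functions, and these in turn include the monotone submodular functions.

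Writing down such a function takes exponentially many bits, so one looks for a short approximate description. We call $g$ an *$\alpha$-approximation* of $f$ if $f(S)/\alpha\le g(S)\le f(S)$ for every $S$, and an *$\alpha$-sketch* if it also has a description of polynomial length. An algorithm may ask a *value query*, which returns $f(S)$. It may also ask a *demand query*, which takes prices $p\in\mathbb R_+^N$ and returns an arbitrary set maximizing $f(T)-p(T)$, where $p(T)=\sum_{i\in T}p_i$. Polynomially many demand queries can simulate a value query [8]. To count bits, we let $f$ take values in $\{0,1,\dots,V\}$ for a known $V$ with $n\le V\le 2^{\mathrm{poly}(n)}$. We write $f(i)$ for $f(\{i\})$ and $\log$ for $\log_2$.

Goemans et al. [13] used ellipsoids to sketch submodular functions within $O(\sqrt n\log n)$. Badanidiyuru et al. [2] and Balcan et al. [4] showed that subadditive functions also have $O(\sqrt n\log n)$-sketches. The main theorem of [2] finds a $\sqrt n\cdot\mathrm{polylog}(n)$-sketch with polynomially many demand queries. The same paper rules out $o(\sqrt n)$-sketches, even for XOS functions. Cohavi and Dobzinski [9] later gave a simpler algorithm with ratio $O(\sqrt n\log^3n)$ and only $O(n)$ queries. To our knowledge this is the best earlier guarantee with demand queries.

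All of these arguments approximate a subadditive function by an XOS function. That step loses a factor $\Theta(\log n)$ in the worst case [7, 10]. Must the sketch lose a growing factor as well?

Our main result is that it need not. We find, in deterministic polynomial time with demand queries, weights $w$ such that $\sqrt{w(S)}$ is a $(2+\epsilon)\sqrt n$-sketch (Theorem 2.1). A second algorithm has ratio $O(\sqrt n)$ and uses only $O(\sqrt n\log^3n)$ demand queries besides the $n$ singleton values. If it also reads the values of all sets of size at most $\ell$, and asks $\tilde O(\sqrt{n\ell})$ demand queries, its ratio becomes $O(\sqrt{n/\ell})$. A variant with ratio $O(\sqrt{n\log(2\ell)/\ell})$ runs in time $n^{O(\ell)}$ (Theorem 3.1). Consequently, every ratio attainable by polynomial-size sketches is attainable in polynomial time with demand queries (Corollary 3.1).

We then ask how many bits an arbitrary ratio $\alpha$ requires. For polynomial $V$, which is the convention of [2], the answer up to polynomial factors is the largest size of an $\lfloor\alpha\rfloor$-cover-free family (Theorem 4.1). The exponent achieved by our algorithm has the same order as the best known upper bound for these families. In particular, for fixed $0<\epsilon<1/2$, ratio $n^{1/2-\epsilon}$ costs $\exp(\tilde\Theta(n^{2\epsilon}))$ bits. Finally, we remove the logarithm from the learning guarantee of [4] (Corollary 5.1).

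Two results from other areas bear on the existence of sketches. Barvinok [6] approximates any norm within $O(\sqrt{n/\ell})$ by a root of a polynomial of degree $O(\ell)$. This applies to XOS functions, but gives no query algorithm, and extending it to subadditive functions through XOS loses $\log n$ again. Jia et al. [14] approximate universal set cover within $O(\sqrt{n\log n})$, and within $O(\sqrt n)$ for unit costs. We have not seen it remarked, but the unit-cost bound, applied at each value threshold, already implies that $O(\sqrt n)$-sketches exist. That construction is not ellipsoidal, and it must find large sets of *small* value, for which a demand oracle offers no evident help.

### 1.1 Removing the Logarithms: a Brief Overview

Fix weights $w$ and let $D_t$ be a set demanded at prices $tw$. The buyer's profit at these prices is the area $\int_t^\infty w(D_s)\,ds$ under the demand curve. The usual argument [3, 10] bounds the revenue $s\,w(D_s)$. It must then integrate $1/s$, and a logarithm appears.

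An ellipsoid gives a different bound. If $s^2w(D_s)$ is noticeably larger than $n$, the prices on $D_s$ can be used to increase the volume of the current ellipsoid. When no such step remains, $w(D_s)$ is at most about $n/s^2$ for all $s$. The integral now converges, and the profit is at most about $n/t$. Thus $f(S)$ is at most about $t\,w(S)+n/t$ for every $t$, and the best $t$ gives $2\sqrt{n\,w(S)}$. The point is that we bound $f$ directly, with no XOS approximation in between.

To go below $\sqrt n$ we work with one value threshold at a time. We split any set that might lie below the threshold into pieces with geometrically growing size bounds. The $j$-th piece pays for $O(j)$ more price scales than the first, but the cost of each scale falls like $2^{-j}$, so the sum converges.

## 2 An Ellipsoidal Sketch from Demand Queries

For prices $p$, let $u(p)=\max_T\{f(T)-p(T)\}$ be the maximum profit. By definition,
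$$f(S)\le p(S)+u(p)\quad\text{for every }S.\tag{2.1}$$
We use three standard properties of demand (see, e.g., [10]).

**Lemma 2.1.** *Let $f$ be subadditive and let $D$ be demanded at prices $p$.*

1. *$p(S\cap D)\le f(S)$ for every $S$.*
2. *$u(p)\le u((1+\delta)p)+\delta\,p(D)$ for every $\delta\ge0$.*
3. *If $p_i\ge f(i)$ for all $i$, then $u(p)=0$.*

*Proof.* The set $D$ is at least as profitable as $D\setminus S$, so
$$p(S\cap D)\le f(D)-f(D\setminus S)\le f(S\cap D)\le f(S).$$
At prices $(1+\delta)p$ the set $D$ has profit $u(p)-\delta p(D)$, which gives the second part. The third follows from $f(T)\le\sum_{i\in T}f(i)$. ∎

**Theorem 2.1.** *Let $f$ be subadditive and $0<\epsilon\le1$. There is a deterministic algorithm that uses demand queries and the $n$ singleton values, runs in time $\mathrm{poly}(n,1/\epsilon)$, and outputs $w\in\mathbb Q_+^N$ such that*
$$\sqrt{w(S)}\le f(S)\le(2+\epsilon)\sqrt n\,\sqrt{w(S)}\qquad\text{for every }S\subseteq N.$$

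An item with $f(i)=0$ affects the value of no set. We give such items weight zero and discard them, so assume $f(i)\ge1$ for all $i$. Define
$$Q=\{w\in\mathbb R_+^N: w(S)\le f(S)^2\text{ for all }S\}.$$
Let $\delta=1/\lceil4/\epsilon\rceil$, $\eta=\delta/((1+\delta)n)$, and $t_j=(1+\delta)^j/V$ for $j\ge0$. Let $m$ be the least index with $t_m\ge n^n$. The algorithm below follows the volume-increasing scheme of [13]. What differs is the stopping rule and its analysis.

1. Set $w_i=f(i)^2/n$ for every $i$.
2. For $j=0,\dots,m-1$, obtain a set $D_j$ demanded at prices $t_jw$.
3. If $t_j^2\,w(D_j)\le(1+\delta)n$ for all these $j$, output $w$.
4. Otherwise choose an index $j$ that violates the inequality.
   - (a) Set $y_i=(t_jw_i)^2$ for $i\in D_j$, and $y_i=0$ for other $i$.
   - (b) Replace $w$ by $(w+\eta y)/(1+\eta)$.
   - (c) Round each $w_i$ down to $O(\log(n/\delta))$ significant bits, so that $\ln w_i$ drops by at most $\delta^2/(16n)$. Return to Step 2.

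**Claim 2.1.** *At each visit to Step 2 we have $w\in Q$ and $w_i\ge f(i)^2n^{-n}$ for all $i$. Step 4 is executed at most $16n\ln n/\delta^2$ times.*

*Proof.* Initially $w(S)\le\max_{i\in S}f(i)^2\le f(S)^2$ for nonempty $S$. In Step 4, Lemma 2.1 gives
$$y(S)\le\big(t_jw(S\cap D_j)\big)^2\le f(S)^2,$$
so $y\in Q$. Since $Q$ is convex and down-closed, $w$ stays in $Q$.

Consider $\Phi=\sum_i\ln(w_i/f(i)^2)$. It starts at $-n\ln n$, and each of its terms is always non-positive. In Step 4, the numbers $z_i=y_i/w_i$ are non-negative and sum to $t_j^2w(D_j)>(1+\delta)n$. Using $\prod_i(1+\eta z_i)\ge1+\eta\sum_iz_i$, we find that Step 4(b) increases $\Phi$ by
$$\sum_i\ln(1+\eta z_i)-n\ln(1+\eta)\ \ge\ \ln(1+\delta)-\frac{\delta}{1+\delta}\ =\ \int_0^\delta\frac{s\,ds}{(1+s)^2}\ \ge\ \frac{\delta^2}8 .$$
Rounding costs at most $\delta^2/16$. This bounds the number of iterations. It also shows that $\Phi\ge-n\ln n$ throughout, so each term of $\Phi$ is at least $-n\ln n$. ∎

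**Claim 2.2.** *The output satisfies $u(t_jw)\le(1+\delta)^2n/t_j$ for every $j\ge0$.*

*Proof.* For $j\ge m$, Claim 2.1 gives $t_jw_i\ge f(i)^2\ge f(i)$, so $u(t_jw)=0$. For $k<m$, Lemma 2.1 and the stopping rule give
$$u(t_kw)-u(t_{k+1}w)\le\delta\,t_k\,w(D_k)\le\frac{\delta(1+\delta)n}{t_k}.$$
Sum over $j\le k<m$ and use $\sum_{k\ge j}1/t_k=(1+\delta)/(\delta t_j)$. ∎

*Proof of Theorem 2.1.* The first inequality holds because $w\in Q$. For the second, let $S$ be nonempty and put $t^*=\sqrt{n/w(S)}$. Since $w(S)\le V^2$, we have $t^*\ge t_0$, so some $t_j$ lies in $[t^*,(1+\delta)t^*]$. By (2.1) and Claim 2.2,
$$f(S)\le t_jw(S)+\frac{(1+\delta)^2n}{t_j}\le\big((1+\delta)+(1+\delta)^2\big)\sqrt{n\,w(S)}\le(2+\epsilon)\sqrt{n\,w(S)}.$$
Each iteration asks $m=O((n\log n+\log V)/\delta)$ queries. By Claim 2.1 and the rounding, the number of iterations and the length of every number are polynomial. ∎

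## 3 Trading Sketch Size for Accuracy

We now let the sketch store the values of small sets. Write $B_\ell=\sum_{k\le\ell}\binom nk\le(en/\ell)^\ell$.

**Theorem 3.1.** *Let $1\le\ell\le n$ be an integer, and let $c$ be either $1$ or $1+\lceil\log\ell\rceil$. There is a deterministic algorithm that finds a $42\sqrt{cn/\ell}$-approximation of any subadditive function. It queries the values of all sets of size at most $\ell$ and asks $O(\sqrt{cn\ell}\,\log^3n)$ demand queries. The output has $\mathrm{poly}(n)B_\ell$ bits and can be evaluated in time $\mathrm{poly}(n)B_\ell$. If $c=1+\lceil\log\ell\rceil$, the algorithm itself runs in time $\mathrm{poly}(n)B_\ell$.*

For $c=1$ and $\ell>1$, the computation between queries may take exponential time. We begin by reducing to a single threshold.

**Definition 3.1.** *A* $\beta$-test at level $v$ *is a rule that accepts every set with $f(S)\le v$, and accepts only sets with $f(S)\le\beta v$.*

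**Lemma 3.1.** *The list of items of value zero, together with $\beta$-tests at the levels $1,2,4,\dots,2^{\lceil\log V\rceil}$, determines a $2\beta$-approximation of $f$.*

*Proof.* If every item of $S$ has value zero, set $g(S)=0$. Otherwise let $v$ be the lowest level that accepts $S$, and set $g(S)=v/2$. The first level that is at least $f(S)$ accepts $S$, so $v\le2f(S)$. Also $f(S)\le\beta v=2\beta g(S)$. ∎

Fix a level $v$ and let $N_v=\{i: v/n<f(i)\le v\}$. For $R\subseteq N$ and a scalar price $p$, let
$$u_R(p)=\max_{T\subseteq R}\{f(T)-p|T|\}.$$
A demand query can be confined to $R$ by pricing every other item $i$ at $f(i)+1$. Lemma 2.1 applies to the restriction of $f$ to $R$.

The next lemma deletes disjoint demanded sets, in the spirit of [9]. A set of small value loses few items in the process, and the profit on the remaining items is under control.

**Lemma 3.2.** *Let $R\subseteq N$, $\tau>0$, $0<\theta\le2v$, and let $m\ge1$ be an integer. With at most $m(|R|/\tau+1)$ demand queries, and polynomial time per query, one can find $U\subseteq R$ such that:*

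1. *$|S\cap(R\setminus U)|\le n/\tau$ whenever $f(S)\le v$;*
2. *$u_U(\theta/2^s)\le u_R(\theta)+s\tau v$ for $s=0,\dots,m$.*

*Proof.* Start with $U=R$. Query the demand within $U$ at each of the uniform prices $\theta/2,\dots,\theta/2^m$. If some price $p$ returns a set $D$ with $p|D|>\tau v$, delete one such $D$ from $U$ and repeat. Otherwise stop. Since $p\le v$, each deleted set has more than $\tau$ items, which bounds the number of queries.

Suppose $f(S)\le v$. For a set $D$ deleted at price $p$, Lemma 2.1 gives $|S\cap D|\le v/p<|D|/\tau$. The deleted sets are disjoint, so summing proves the first property.

In the last round, Lemma 2.1 gives $u_U(p)\le u_U(2p)+\tau v$ at each queried price. Adding these inequalities and using $u_U(\theta)\le u_R(\theta)$ proves the second. ∎

Call a set *locally cheap* if each of its subsets of size at most $\ell$ has value at most $v$. This can be decided from the stored values. Cutting a locally cheap set $A$ into parts of size at most $\ell$ shows that
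$$f(A)\le(|A|/\ell+1)\,v.\tag{3.1}$$
The following greedy covering step, similar to that of [14], is used only to obtain $c=1$.

**Lemma 3.3.** *For any $\tau>0$, the stored values determine a set $R\subseteq N_v$ such that $u_R(v/\ell)\le\tau v$, and $|A\setminus R|\le n/\tau$ for every locally cheap $A\subseteq N_v$.*

*Proof.* Start with $R=\emptyset$. While some locally cheap $A\subseteq N_v$ has $|A\setminus R|>n/\tau$, add its items to $R$. There are at most $\tau$ additions. Every $T\subseteq R$ therefore splits into at most $\tau$ locally cheap parts, and (3.1) gives $f(T)\le v|T|/\ell+\tau v$. ∎

We apply these lemmas at several scales. Set
$$a=\sqrt{\frac n{c\ell}},\qquad \rho=ca=\frac n{a\ell}=\sqrt{\frac{cn}\ell},\qquad h=\lceil\log n\rceil,\qquad J=\lceil\log h\rceil,\qquad \tau_j=\frac a{2^j}.$$
Note that $\rho\ge\max\{a,1\}$ and $J\le h$.

**Claim 3.1.** *With $O(h^2|N_v|/a)$ demand queries one can find sets $U_0,\dots,U_J\subseteq N_v$ such that, for every $j$,*
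$$|(S\cap N_v)\setminus U_j|\le2n/\tau_j\quad\text{whenever }f(S)\le v,\tag{3.2}$$
$$f(A)\le\frac{v|A|}{\ell\,2^s}+(c+s)\tau_jv\quad\text{for all }A\subseteq U_j\text{ and }s=0,\dots,2h.\tag{3.3}$$
*If $c=1+\lceil\log\ell\rceil$, this takes polynomial time.*

*Proof.* If $|N_v|\le2n/a$, take every $U_j$ to be empty and ask no queries. Otherwise obtain $U_j$ from Lemma 3.2 with $\tau=\tau_j$ and the following parameters.

- If $c=1+b$ with $b=\lceil\log\ell\rceil$, use $R=N_v$, $\theta=2^bv/\ell$ and $m=b+2h$. Here $v\le\theta<2v$, so $u_R(\theta)=0$.
- Otherwise $c=1$. Use the set $R$ of Lemma 3.3 for $\tau_j$, with $\theta=v/\ell$ and $m=2h$. Here $u_R(\theta)\le\tau_jv$.

In both cases $u_{U_j}(v/(\ell2^s))\le(c+s)\tau_jv$, which is (3.3). If $f(S)\le v$, then $S\cap N_v$ is locally cheap. It has at most $n/\tau_j$ items outside $R$ and at most $n/\tau_j$ items in $R\setminus U_j$. This gives (3.2).

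Since $|N_v|>2n/a\ge a$, the number of queries is at most $\sum_{j\le J}3h(2^j|N_v|/a+1)=O(h^2|N_v|/a)$. ∎

The test at level $v$ accepts $S$ if $S$ is locally cheap and $|(S\cap N_v)\setminus U_j|\le2n/\tau_j$ for all $j\le J$.

**Claim 3.2.** *This is a $21\rho$-test.*

*Proof.* If $f(S)\le v$, then $S$ is accepted, by monotonicity and (3.2).

Now let $S$ be any accepted set, and put $S'=S\cap N_v$. No item of $S$ has value above $v$. Each item of $S\setminus S'$ therefore has value at most $v/n$, and $f(S\setminus S')\le v$. The set $S'$ is covered by
$$S'\setminus U_0,\qquad A_j=(S'\cap U_j)\setminus U_{j+1}\quad(0\le j<J),\qquad S'\cap U_J .$$
This does not require the $U_j$ to be nested. We bound the pieces in turn.

The first piece is locally cheap and has at most $2n/a$ items. By (3.1) its value is at most $(2\rho+1)v$.

Next, $|A_j|\le2n/\tau_{j+1}=4\cdot2^jn/a$. Taking $s=2j$ in (3.3) gives
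$$f(A_j)\le4\cdot2^{-j}\rho v+(c+2j)\,2^{-j}av\le(5+2j)\,2^{-j}\rho v .$$
These bounds sum to at most $14\rho v$.

For the last piece take $s=h$. Since $2^h\ge n$ and $2^J\ge h$,
$$f(S'\cap U_J)\le v+(c+h)\,2^{-J}av\le(1+2\rho)v .$$
By subadditivity, $f(S)\le(18\rho+3)v\le21\rho v$. ∎

*Proof of Theorem 3.1.* Store the values of the sets of size at most $\ell$, and the sets $U_0,\dots,U_J$ for every level. Claim 3.2 and Lemma 3.1 give ratio $42\rho$. There are $\mathrm{poly}(n)$ levels, which gives the bounds on size and time. An item $i$ lies in $N_v$ only if $f(i)\le v<nf(i)$, which holds for at most $h$ levels. Hence $\sum_v|N_v|\le nh$, and the number of demand queries is $O(nh^3/a)=O(\sqrt{cn\ell}\,\log^3n)$. ∎

**Corollary 3.1.** *For a function $\alpha(n)\ge1$, the following are equivalent:*

1. *$\alpha(n)=\Omega(\sqrt n)$.*
2. *A deterministic polynomial-time algorithm with demand queries finds an $\alpha$-sketch of every subadditive function.*
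3. *Subadditive functions have $\alpha$-sketches of polynomial size.*

*Proof.* Assume (1), and apply Theorem 3.1 with $c=1+\lceil\log\ell\rceil$ and a large constant $\ell$. Since $c/\ell\to0$, this gives (2). The finitely many remaining $n$ are handled by querying every set. Clearly (2) implies (3). By [2, Lemmas 3.1 and 3.2], for each fixed $k$ and all large $n$, a ratio below $\sqrt n/(2k)$ requires $n^{\Omega(k)}$ bits. So (3) implies (1). ∎

**Corollary 3.2.** *For $2\le\alpha\le\sqrt n$, an $\alpha$-approximation of any subadditive function can be found and stored with $\exp(O(n\log\alpha/\alpha^2))$ queries and bits.*

*Proof.* If $\alpha\le42$, query every set. Otherwise use Theorem 3.1 with $c=1$ and $\ell=\lceil42^2n/\alpha^2\rceil$. The polynomial factors are absorbed because $n\log\alpha/\alpha^2\ge\frac12\log n$ in this range. ∎

## 4 Lower Bounds

We now show that the resources used in Section 3 leave little room for improvement. We treat description length first, and then the number of demand queries.

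### 4.1 Cover-Free Families Determine the Size of a Sketch

**Definition 4.1 ([15]).** *A family of nonempty subsets of $N$ is* $r$-cover-free *if no member is contained in the union of at most $r$ others. Let $C(n,r)$ be the largest size of such a family.*

Let $L(n,\alpha)$ be the least integer $L$ such that some collection of at most $2^L$ functions contains an $\alpha$-approximation of every subadditive $f:2^N\to\{0,\dots,V\}$.

**Theorem 4.1.** *Let $1\le\alpha<n$ and $r=\lfloor\alpha\rfloor$. Then*
$$C(n,r)\le L(n,\alpha)\le O(n^2V)\cdot C(n,r).$$
*Moreover, $L(n,2\alpha)\le O(n^2\log V)\cdot C(n,r)$.*

The upper bounds rest on the next lemma. Its encoding step is the disambiguation argument for partial concept classes of Alon, Hanneke, Holzman and Moran [1], which we include in full.

**Lemma 4.1.** *For each $v\ge0$, every subadditive $f$ has an $r$-test at level $v$ described by $O(n^2C(n,r))$ bits.*

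*Proof.* Associate with $f$ a partial labeling $\phi_f$ of $2^N$. It gives $S$ the label $0$ if $f(S)\le v$, the label $1$ if $f(S)>rv$, and no label otherwise. Any total labeling that extends $\phi_f$ is an $r$-test, with $0$ meaning acceptance.

Let $H^*$ be the collection of all these partial labelings. A collection $H\subseteq H^*$ *shatters* a family $\mathcal A\subseteq2^N$ if every $0/1$ labeling of $\mathcal A$ is the restriction of a member of $H$. Let $\sigma(H)$ count the families shattered by $H$. The empty family is counted exactly when $H$ is nonempty.

A shattered family is $r$-cover-free. Indeed, $\emptyset$ always has label $0$, and a set covered by at most $r$ sets of label $0$ has value at most $rv$, so it cannot have label $1$. Writing $d=C(n,r)$, we get $\sigma(H^*)\le(2^n+1)^d\le2^{(n+1)d}$.

Let $H_{S,b}$ consist of the members of $H$ that give $S$ the label $b$. A family shattered by $H_{S,0}$ or $H_{S,1}$ omits $S$ and is shattered by $H$. If both shatter it, then $H$ also shatters the family with $S$ added. Hence
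$$\sigma(H)\ge\sigma(H_{S,0})+\sigma(H_{S,1}).\tag{4.1}$$

The description is a list of exceptional sets. The decoder starts with $H=H^*$ and scans $2^N$ in a fixed order. At $S$ it finds the label $b$ maximizing $\sigma(H_{S,b})$, breaking ties toward $0$. If $S$ is not listed, it assigns the label $b$. If $S$ is listed, it assigns $1-b$ and replaces $H$ by $H_{S,1-b}$. The encoder simulates the decoder and lists $S$ exactly when $\phi_f(S)=1-b$.

The decoded labeling extends $\phi_f$. Also $\phi_f$ never leaves $H$, so $\sigma(H)\ge1$. By (4.1), each exception reduces $\sigma(H)$ by at least half. The list thus has at most $(n+1)d$ sets, of $n$ bits each. ∎

*Proof of Theorem 4.1.* Store a test from Lemma 4.1 for each $v\in\{0,\dots,V\}$, and let $g(S)$ be the lowest level that accepts $S$. Then $g(S)\le f(S)\le r\,g(S)$, which proves the first upper bound. The second follows from Lemmas 3.1 and 4.1.

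For the lower bound, let $\mathcal C$ be an $r$-cover-free family of size $C(n,r)$. For $\mathcal D\subseteq\mathcal C$, let $f_{\mathcal D}(S)$ be the minimum of $r+1$ and the number of members of $\mathcal D$ needed to cover $S$ (infinite if there is no cover). This function is subadditive. It equals $1$ on $\mathcal D$ and $r+1$ on $\mathcal C\setminus\mathcal D$. Since $r+1>\alpha$, no function is an $\alpha$-approximation of two of these $2^{|\mathcal C|}$ functions. ∎

For $r\ge2$ and $n$ large, $\log C(n,r)$ lies between $\Omega(n/r^2)$ and $O(n\log r/r^2)$ [11, 12]. To our knowledge, closing this gap remains open. By Theorem 4.1, determining the right exponent for the number of bits in Corollary 3.2 is the same problem.

### 4.2 Large Sketches of XOS Valuations

A standard random-code construction shows that Corollary 3.2 is nearly tight even for XOS functions.

**Proposition 4.1.** *For $1\le\alpha\le\sqrt n/5$, describing $\alpha$-approximations of XOS functions requires at least $\exp(n/(150\alpha^2))$ bits.*

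*Proof.* We use [2, Lemma 3.1]: if the sets of a family $\mathcal C$ have size at least $k$ and pairwise intersections at most $k'$, then any ratio below $k/k'$ for XOS functions requires $|\mathcal C|$ bits.

Let $q=\lceil4\alpha\rceil\le5\alpha$ and $k=\lfloor n/q\rfloor\ge n/(2q)$. Take $k$ disjoint blocks of $q$ items, and consider the sets that consist of one item from each block. By the Chernoff bound, a uniformly random such set meets a fixed one in more than $2k/q$ items with probability at most $e^{-k/(3q)}$. Greedy selection therefore yields at least $e^{k/(3q)}\ge e^{n/(150\alpha^2)}$ sets with pairwise intersections at most $k'=2k/q$. Finally, $k/k'=q/2>\alpha$. ∎

### 4.3 The Number of Demand Queries

For $\ell=1$, the number of demand queries in Theorem 3.1 is optimal up to logarithmic factors, in the following sense.

**Proposition 4.2.** *A deterministic algorithm that finds an $\alpha$-approximation of every subadditive function from the singleton values and $q$ demand queries has $q\ge n/(2\alpha)-1$.*

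*Proof.* Let $k=\lfloor\alpha\rfloor+1\le2\alpha$ and $f(S)=\min\{|S|,k\}$. Answer each demand query with a demanded set of size at most $k$. If $(q+1)k\le n$, some set $T$ of $k$ items avoids all the answers. Define
$$f'(S)=\min\big\{k,\ |S\setminus T|+\min\{1,|S\cap T|\}\big\}.$$
This subadditive function is at most $f$ everywhere, and equals $f$ on the singletons and on all the answers. The same transcript is therefore valid for $f'$. But $f(T)=k>\alpha f'(T)$, so no output approximates both functions. ∎

## 5 A Better Ellipsoid and Efficient Learning

If only existence matters, the constant in Theorem 2.1 can be lowered to $2/\sqrt e<1.22$. For sketches of the form $\sqrt{w(S)}$ it cannot be lower than $1$: the function $f(S)=|S|$ forces $w_i\le1$, and hence $\sqrt{w(N)}\le f(N)/\sqrt n$.

**Theorem 5.1.** *For every real-valued subadditive $f$ there is $w\in\mathbb R_+^N$ with $w(S)\le f(S)^2\le(4n/e)\,w(S)$ for all $S$.*

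*Proof.* Discard items of value zero as before, and let $w$ maximize $\sum_i\ln w_i$ over $Q$. The optimality conditions give multipliers $\lambda_A\ge0$, supported on sets with $w(A)=f(A)^2$, such that $\sum_{A\ni i}\lambda_A=1/w_i$ for all $i$. Therefore
$$\sum_A\lambda_Af(A)^2=\sum_iw_i\sum_{A\ni i}\lambda_A=n.$$

Fix $t>0$ and select each set $A$ independently with probability $1-\exp(-t\lambda_Af(A))$. This is at most $t\lambda_Af(A)$, so the expected total value of the selected sets is at most $tn$. Item $i$ lies in no selected set with probability
$$\exp\Big(-t\sum_{A\ni i}\lambda_Af(A)\Big)\le\exp\Big(-\frac{tf(i)}{w_i}\Big)\le\frac{w_i}{e\,t\,f(i)},$$
where we used monotonicity and $xe^{-x}\le1/e$.

Cover a nonempty set $S$ by the selected sets and the singletons they miss. Subadditivity gives, in expectation, $f(S)\le tn+w(S)/(et)$. Taking $t=\sqrt{w(S)/(en)}$ completes the proof. ∎

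In the PMAC model of Balcan and Harvey [5], a learner sees independent samples $(S,f(S))$ from an unknown distribution. With probability at least $1-\delta$, it must output a function that is within a factor $\alpha$ of $f$ on all but an $\epsilon$ fraction of the distribution.

Balcan et al. [4, Section 3.1], building on [5], reduce this task to learning a linear separator. Their reduction applies to any class of subadditive functions in which every $f$ satisfies $w(S)\le f(S)^2\le R\,w(S)$ for some $w\ge0$ and all $S$. It learns the class with factor $\sqrt{R+1}$, using time and samples polynomial in $n$, $1/\epsilon$ and $1/\delta$. Theorem 5.1 supplies $R=4n/e$ for the whole class.

**Corollary 5.1.** *Subadditive functions are PMAC-learnable in polynomial time with factor $\sqrt{4n/e+1}$.*

## References

[1] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021. arXiv:2107.08444.

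[2] A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, and T. Roughgarden. Sketching valuation functions. In *SODA*, 2012.

[3] M.-F. Balcan, A. Blum, and Y. Mansour. Item pricing for revenue maximization. In *EC*, 2008.

[4] M.-F. Balcan, F. Constantin, S. Iwata, and L. Wang. Learning valuation functions. In *COLT*, 2012. arXiv:1108.5669.

[5] M.-F. Balcan and N. J. A. Harvey. Learning submodular functions. In *STOC*, 2011.

[6] A. Barvinok. Approximating a norm by a polynomial. arXiv:math/0105069, 2001.

[7] K. Bhawalkar and T. Roughgarden. Welfare guarantees for combinatorial auctions with item bidding. In *SODA*, 2011.

[8] L. Blumrosen and N. Nisan. On the computational power of demand queries. *SIAM J. Comput.*, 39(4):1372–1391, 2009.

[9] K. Cohavi and S. Dobzinski. Faster and simpler sketches of valuation functions. *ACM Transactions on Algorithms*, 2017. arXiv:1407.7269.

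[10] S. Dobzinski. Two randomized mechanisms for combinatorial auctions. In *APPROX*, 2007.

[11] A. G. D'yachkov and V. V. Rykov. Bounds on the length of disjunctive codes. *Problemy Peredachi Informatsii*, 18(3), 1982.

[12] Z. Füredi. On $r$-cover-free families. *J. Combin. Theory Ser. A*, 73, 1996.

[13] M. X. Goemans, N. J. A. Harvey, S. Iwata, and V. S. Mirrokni. Approximating submodular functions everywhere. In *SODA*, 2009.

[14] L. Jia, G. Lin, G. Noubir, R. Rajaraman, and R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. In *STOC*, 2005.

[15] W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inform. Theory*, 10(4):363–377, 1964.
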